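# Markdown Pricing Under Brownian Misspecification of a Parametric Demand Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In markdown pricing, a seller learns an unknown demand curve over $T$ rounds and may never raise the price. Jia, Li and Ravi [6] showed that the optimal regret for regular parametric families of markdown dimension $d$ is $\Theta(\log^2T)$ when $d=0$ and $\tilde\Theta(T^{d/(d+1)})$ when $d\ge1$. We determine what becomes of these rates when the model is slightly wrong. Our demand curve is a polynomial in the log-price plus a $d$-fold integrated Brownian motion of any fixed size. The prior is known and the noise is Gaussian.

The optimal Bayesian regret splits into a linear term, given by an optimal stopping problem, and a *learning regret*, which is the whole regret when the model is exact. For $d=0$, with a known full-price demand below the stopping threshold, the learning regret is $(c+o(1))\log^3T$ for an explicit $c>0$. For each $d\ge1$ it is $\tilde\Theta(T^{2d/(2d+1)})$, provided a small first markdown has a positive chance of raising revenue. So neither parametric rate survives, even after the linear term is removed.

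## 1 Introduction

A seller who can only lower the price cannot take back an experiment. For Lipschitz unimodal revenue this makes the optimal regret $\tilde\Theta(T^{3/4})$, and without unimodality it makes the regret linear [3, 5]. Jia, Li and Ravi [6] studied what a parametric model offers instead. Their *markdown dimension* is $d$ if, roughly, $d+1$ prices spaced $h$ apart determine the parameters with errors amplified by $h^{-d}$. Their policies sample a few nearby prices and extrapolate to all lower ones.

Extrapolation relies on the model being exact. In unconstrained pricing a wrong model can be harmless, because the seller can return and correct a mistake [1]. A markdown policy cannot. This raises our first question.

> Q1) If demand drifts away from the parametric model as the price falls, how much of the regret is due to learning?

Some of it is not. Even with exact observations, the seller must leave a good price without knowing whether a better one lies below. Once this loss is set aside, one might hope to recover the rates of [6].

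> Q2) Can the $\log^2T$ and $T^{d/(d+1)}$ bounds be extended to the learning part of the regret?

> Q3) If not, what are the optimal rates?

We answer these questions for a classical Bayesian description of model error [16], in which the $d$-th derivative of demand moves as a Brownian motion with volatility $\sigma$.

### 1.1 Our Contributions

1. **A Decomposition of the Regret.** The Bayesian regret of every markdown policy equals $\kappa T$ plus a nonnegative learning regret, where $\kappa$ does not depend on the policy. When $\sigma=0$ we have $\kappa=0$, so learning regret extends the usual regret. This answers Q1.

2. **A $\log^3T$ Law with Its Constant.** For $d=0$ and a known full-price demand below the stopping threshold, we prove upper and lower bounds of order $\log^3T$ with the same leading constant. The demand curves here are neither Lipschitz nor unimodal in revenue.

3. **Lower Bounds in Every Dimension.** For $d\ge1$, if a small markdown may raise revenue, every policy has learning regret $\tilde\Omega(T^{2d/(2d+1)})$. This holds for every fixed $\sigma>0$, even if the seller is told the parameters of the polynomial. With item 2, it answers Q2 negatively.

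4. **A Matching Policy.** For every $d\ge1$ we give a policy with learning regret $\tilde O(T^{2d/(2d+1)})$, which settles Q3 up to logarithmic factors.

| Dimension | Exact model, worst-case regret [6] | Brownian misspecification, learning regret |
|---|---|---|
| $d=0$ | $\Theta(\log^2T)$ | $(c+o(1))\log^3T$ |
| $1\le d<\infty$ | $\tilde\Theta(T^{d/(d+1)})$ | $\tilde\Theta(T^{2d/(2d+1)})$ |

Table 1: Optimal rates. The middle column is for sensitivity 2. The last column is new and holds under the hypotheses of Theorems 1–4.

### 1.2 Related Work

The closest work is [6]. We borrow its principle of moving only when overshooting is unlikely, and its use of $d+1$ evenly spaced prices. Monotone bandits were also studied for unimodal rewards [3, 5] and for smooth convex costs [13]. All these results are worst-case and assume that the true curve lies in the given class. We know of no earlier regret asymptotics for monotone bandits under a Gaussian process prior. Without monotonicity, noisy optimization of a Brownian path has regret $\tilde\Theta(\sqrt T)$ [17].

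The prior is Wahba's [16]. Search along an exactly observed Brownian path is studied in [15], and tracking a first-passage time through noise in [2]. In our problem the seller also chooses how precisely to observe, and pays for precision in revenue.

Several tools are classical. These are the threshold rule for discounted Brownian motion [14], smooth fit [11], and the martingale form of the stopping loss [4, 12]. Our confidence radius follows Lai [8]. Algorithm 2 resembles the walk on spheres [9], and Theorem 4 uses stopping with delayed information [10].

## 2 Model and Assumptions

We write a price $p\in(0,1]$ as $p=e^{-x}$ and call $x\ge0$ the *depth* of the markdown. The mean demand is $D(x)$ and the mean revenue is $R(x)=e^{-x}D(x)$. In round $t$ a *markdown policy* chooses a finite depth $x_t\ge x_{t-1}$, using past observations and a random seed. It observes $Y_t=D(x_t)+\nu_t$ and earns $e^{-x_t}Y_t$.

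### 2.1 Basic Assumptions

**Assumption 1** (Noise). The $\nu_t$ are independent standard normal variables, independent of $D$.

Other noise variances reduce to this one by rescaling demand.

**Assumption 2** (Prior of Dimension $d$). For constants $\mu\ge0$ and $\sigma>0$,
$$D(x)=\sum_{j=0}^d Z_0^j\frac{x^j}{j!}+\mu\frac{x^{d+1}}{(d+1)!}+\sigma\int_0^x\frac{(x-u)^d}{d!}\,dB_u .$$
Here $B$ is a standard Brownian motion and $Z_0\in\mathbb R^{d+1}$ is an independent Gaussian vector, possibly deterministic. The seller knows $T$ and the prior.

With $\sigma=0$ this would be a family with $d+1$ parameters. On prices bounded away from zero, it has the interpolation property behind markdown dimension $d$. The last term is the misspecification. The *state* $Z_x=(D(x),D'(x),\dots,D^{(d)}(x))$ is a Markov process in $x$.

**Definition 1** (Bayesian Regret). $\mathrm{Reg}(\pi)=T\,\mathbb E\sup_xR(x)-\sum_{t\le T}\mathbb ER(x_t)$.

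Throughout, $L=\log T$, the prior is fixed and $T\to\infty$. Constants may depend on the prior.

### 2.2 Learning Regret

Let $\mathcal F_x$ be generated by $(Z_u)_{u\le x}$, all the noise variables and the seed, with the usual augmentation. Stopping times refer to this filtration. Set $R(\infty)=0$ and define
$$V(z)=\sup_\xi\mathbb E_zR(\xi),\qquad w(z)=V(z)-z_0,\qquad S=\{w=0\},\qquad \tau=\inf\{x:Z_x\in S\},$$
where $\mathbb E_z$ conditions on $Z_0=z$. Thus $w\ge0$ is the value of the option to keep marking down. It is Lipschitz, since $R$ is affine in $z$ with bounded coefficients.

The reward $R$ is continuous on $[0,\infty]$ and $\sup|R|$ is square integrable. We use the following standard facts about such stopping problems ([7, Appendix D], [11, Chapter I]). The time $\tau$ is optimal. Moreover $e^{-x}V(Z_x)=M_x-A_x$, where $M$ is an $L^2$-bounded martingale and $A$ is non-decreasing and vanishes on $[0,\tau]$. Both are functions of the path $Z$. Define the *loss*
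$$\ell(x)=M_x-R(x)=e^{-x}w(Z_x)+A_x\ \ge0 .$$
Its first term charges for stopping too early and its second for going too far.

**Definition 2** (Learning Regret). $\mathrm{LReg}(\pi)=\sum_{t\le T}\mathbb E\,\ell(x_t)$.

**Proposition 1** (Decomposition). Let $\kappa=\mathbb E\sup R-\mathbb EV(Z_0)$. Then $\kappa>0$, and every markdown policy satisfies
$$\mathrm{Reg}(\pi)=\kappa T+\mathrm{LReg}(\pi).$$
Each $x_t$ is a stopping time, and every finite stopping time $\xi$ satisfies
$$\mathbb E\ell(\xi)=\mathbb EV(Z_0)-\mathbb ER(\xi)=\mathbb E[e^{-\xi}w(Z_\xi);\xi<\tau]+\mathbb E[R(\tau)-R(\xi);\xi\ge\tau].\tag{1}$$

So learning regret compares the seller with one who sees the demand curve exactly, but only down to the current price. If $\sigma$ were zero, $Z_0$ would reveal the whole curve and $\kappa$ would vanish.

### 2.3 Warm-up: The Stopping Problem for $d=0$

Let $\theta>0$ solve $\sigma^2\theta^2/2+\mu\theta=1$. Put
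$$b=1/\theta,\qquad\gamma=b-\mu=\sigma^2\theta/2,\qquad\delta_x=b-D(x).$$
The optimal rule marks down until demand reaches $b$. As functions of $\delta$,
$$w(\delta)=(be^{-\theta\delta}-b+\delta)\mathbf 1\{\delta>0\},\qquad A_x=\int_0^xe^{-u}(\gamma-\delta_u)\mathbf 1\{\delta_u\le0\}\,du.\tag{2}$$
Itô's formula verifies this, since $w$ is $C^1$ and $e^{-x}w(\delta_x)$ has drift $e^{-x}(\gamma-\delta_x)\mathbf 1\{\delta_x>0\}$. Note that $w(\delta)\le\theta\delta_+^2/2$, with asymptotic equality as $\delta\downarrow0$. Sampling near the threshold is therefore cheap.

## 3 Zero-Dimensional Model

Suppose $D(0)$ is known. If $D(0)\ge b$, keeping the full price has no learning regret, so assume $D(0)<b$. At or beyond the current depth, the posterior of $\delta_x$ is normal. Its mean $m$ and variance $v$ are given by the Kalman filter, because adaptive sampling does not change the likelihood.

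Our policy lowers the price until its confidence interval touches the threshold. Let
$$\Lambda(v)=\sqrt L+\log_+(Tv),\qquad\rho(v)=\sqrt{2v\Lambda(v)},\qquad x_{\max}=\lceil3L\rceil .$$

**Algorithm 1** Cautious Filtering (CF) Policy.

Start from $(x,m,v)=(0,\delta_0,0)$. In each round:

1. Let $u\ge0$ be the least number with $m-\mu u\le\rho(v+\sigma^2u)$ or $x+u=x_{\max}$.
2. Set $(x,m,v)\leftarrow(x+u,\ m-\mu u,\ v+\sigma^2u)$.
3. Post the price $e^{-x}$ and observe $Y$.
4. Set $(m,v)\leftarrow\big(m+\frac v{1+v}(b-Y-m),\ \frac v{1+v}\big)$.

**Theorem 1** (Upper Bound for $d=0$). Under Assumptions 1 and 2 with $d=0$ and deterministic $D(0)<1/\theta$,
$$\mathrm{LReg}(\mathrm{CF})\le\left(\tfrac23\,\theta\,e^{\theta D(0)-1}+o(1)\right)\log^3T .$$

**Remark 1.** Here is the intuition for the cube. At distance $\delta$ from the threshold, caution requires $v\approx\delta^2/(2\log(T\delta^2))$. Since demand keeps drifting, holding the variance at $v$ takes $\sigma^2/v^2$ samples per unit of depth. The path spends depth of order $\delta^2$ at this distance, and each sample costs order $\delta^2$. So each of the $\Theta(\log T)$ scales of $\delta$ costs order $\log^2(T\delta^2)$.

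No policy improves on this, even in the constant.

**Theorem 2** (Lower Bound for $d=0$). Under the same hypotheses,
$$\inf_\pi\mathrm{LReg}(\pi)\ge\left(\tfrac23\,\theta\,e^{\theta D(0)-1}-o(1)\right)\log^3T .$$

**Remark 2.** If $\mu>0$ and $D(0)<\mu$, then $\theta\to1/\mu$ as $\sigma\downarrow0$, and the constant has a positive limit. A smaller misspecification thus cannot make the leading term small.

## 4 Finite-Dimensional Model

For $d\ge1$ the decision to stop depends on derivatives of demand, and we have no formula for $S$. Let $\varphi_uz=\mathbb E_zZ_u$ be the mean flow, which extends to all real $u$. Over depth $s$, the state deviates from this flow on the scale of the box
$$Q(s)=\{\mathbf e\in\mathbb R^{d+1}:|e_j|\le s^{d-j+1/2}\text{ for }0\le j\le d\}.$$
Call $z$ *$s$-close* if $z+Q(s)$ meets $S$. Let $h=T^{-1/(2d+1)}$, and let $s_0$ be the least integer power of two that is at least $L^2h$.

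**Algorithm 2** Dyadic Probing (DP) Policy.

Start at depth $0$. Run Examine on $[0,1],[1,2],\dots,[x_{\max}-1,x_{\max}]$, and then keep the price fixed. The run ends whenever the $T$ rounds are used up.

Examine($I$), for $I=[a,a+s]$ and current depth $x$:

1. *Probe.* Spend $\lceil h^{-2d}/s\rceil$ rounds at each of the depths $x,x+h,\dots,x+dh$.
2. Let $\hat z$ be the state for which $(\varphi_{ih}\hat z)_0$ equals the mean observation at $x+ih$, for $0\le i\le d$.
3. If $\varphi_{y-x}\hat z$ is $L^4s$-close for no $y\in I$, declare $I$ *clear*, move to $a+s$ and return.
4. Otherwise *flag* $I$. If $s=s_0$, keep the current price for all remaining rounds. If $s>s_0$, examine the left half of $I$ and then the right half.

**Theorem 3** (Upper Bound for $d\ge1$). Under Assumptions 1 and 2 with $d\ge1$,
$$\mathrm{LReg}(\mathrm{DP})=\tilde O\big(T^{2d/(2d+1)}\big).$$

The proof rests on two facts. Near $S$ the option value is small, so precise probes are affordable there. The path also has few near misses of $S$, because a barely detectable shift turns a near miss into a hit.

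**Theorem 4** (Lower Bound for $d\ge1$). Under Assumptions 1 and 2 with $d\ge1$, if $\mathbb P(R'(0)>0)>0$, then
$$\inf_\pi\mathrm{LReg}(\pi)=\Omega\big(T^{2d/(2d+1)}(\log T)^{-4/(2d+1)}\big).$$

**Remark 3.** The analysis of [6] assumes that revenue is stationary at the target price, so an error of $h$ costs $h^2$ per round. With $\sigma>0$, even an informed seller sometimes passes a local peak in the hope of a better one, and gives up while revenue is falling. A delay of $h$ then costs order $h$. This is the source of the larger exponent.

**Remark 4.** Our results have three limitations. A Gaussian prior allows demand curves that are negative or not monotone. Algorithm 2 needs the set $S$, and we do not address its computation. Finally, for $d\ge1$ the power of $\log T$ remains open.

## A Omitted Proofs in Section 2

**Proof of Proposition 1.** By induction, $x_t\ge x_{t-1}$ is $\mathcal F_{x_{t-1}}$-measurable, so it is a stopping time. Optional stopping for $M$ gives the first equality in (1), and summing over $t$ gives the decomposition. Since $A$ vanishes up to $\tau$, we also have $\mathbb EV(Z_0)=\mathbb E[e^{-(\xi\wedge\tau)}V(Z_{\xi\wedge\tau})]$. This gives the second equality.

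Stopping at depth $1$ if $D(1)>0$, and never otherwise, shows that $\mathbb ER(\tau)>0$. Hence $\mathbb P(\tau<\infty)>0$. On that event, $R(\tau+1)>R(\tau)$ has positive conditional probability. Therefore $\kappa=\mathbb E[\sup R-R(\tau)]>0$. ∎

Below, a quantity is *negligible* if it is $O(T^{-n})$ for every $n$.

## B Proofs of Upper Bounds

### B.1 Zero-Dimensional Model

Let $\delta_*=\sqrt{L/T}$. Put $g(\delta)=\Lambda(\delta^2)^2/\delta^2$ for $\delta\ge\delta_*$, and $g(\delta)=g(\delta_*)$ for $\delta<\delta_*$. For large $T$, $g$ is non-increasing and $T\le g(\delta_*)\le4T$. Define a convex decreasing potential $G$ by $G''=g$, $G'(\infty)=0$ and $G(1)=0$. Direct integration gives
$$G(0)=\int_0^\infty\min(u,1)g(u)\,du=\left(\tfrac16+o(1)\right)L^3,\qquad|G'(0)|\le C\sqrt{LT},$$
and $|G'(\delta)|\le CL^2/\delta$ on $(0,1]$. Hence
$$G(\delta)\le CL^2\log_+(1/\delta)\quad(\delta>0),\qquad G(\delta)\le G(0)+CL+CT\delta^2\quad(\delta\le0).\tag{3}$$
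For $\delta>0$ we have $G(\delta)\le G(0)$, and (3) gives $(1-e^{-\theta\delta})G(\delta)\le CL^2$. So for all real $\delta$,
$$G(\delta)\le G(0)e^{-\theta\delta}+CL^2+CT\delta_-^2 .\tag{4}$$

Let $X=x_T\le x_{\max}$, and define
$$\alpha=\mathbb E\int_0^Xe^{-x}\mathbf 1\{\delta_x\le0\}dx,\qquad U=\mathbb E\,e^{-X}G(\delta_X)-G(\delta_0)+\mathbb E\int_0^Xe^{-x}G(\delta_x)dx .$$

**Lemma 1** (Overshooting). We have $U\le(\frac16e^{-\theta\delta_0}+o(1))L^3$ and $T\,\mathbb EA_X=o(L^3)$.

*Proof.* The drift of $e^{-x}(\delta_x)_-^2$ is at most $e^{-x}[(\sigma^2+2\mu^2)\mathbf 1\{\delta_x\le0\}-\frac12(\delta_x)_-^2]$. Therefore
$$\mathbb E\,e^{-X}(\delta_X)_-^2+\mathbb E\int_0^Xe^{-x}(\delta_x)_-^2\,dx\le C\alpha .$$
By (2), this also gives $\mathbb EA_X\le C\alpha$.

The process $e^{-x-\theta\delta_x}$ is a martingale, and $\delta$ has a bounded discounted occupation density. Also $|G(\delta_0)|=O(L^2)$. Applying (4) to the first term of $U$ and (3) to the last,
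$$U\le G(0)e^{-\theta\delta_0}+CL^2+CT\alpha.\tag{5}$$
Since $-\mu G'\ge0$, Itô's formula also gives
$$\frac{\sigma^2}2\,\mathbb E\int_0^Xe^{-x}g(\delta_x)\,dx\le U.\tag{6}$$

Fix $x>0$ and condition on the history at the moment the policy moves beyond $x$. Then $\delta_x\sim N(m,v)$ with $m>\rho(v)$, so $r=m^2/(2v)$ exceeds $\Lambda=\Lambda(v)$. Since $v\le\sigma^2x_{\max}$, we have $\Lambda\le2L$.

The conditional probability of $\delta_x\le0$ is at most $e^{-r}$. The conditional mean of $g(\delta_x)$ is at least $g(m)/2\ge\min(T,m^{-2})/2$. Finally,
$$\frac{Te^{-r}}{\min(T,m^{-2})}=\max(e^{-r},\,2Tv\,re^{-r})\le2\Lambda e^{-\sqrt L}=o(1).$$
Integrating over $x$ and using (6) gives $T\alpha\le o(1)\,U$. Together with (5), this proves both claims. ∎

**Lemma 2** (Sampling). $\sum_t\mathbb E\,e^{-x_t}w(\delta_{x_t})\le(4\theta+o(1))U+O(L)$.

*Proof.* Let $(m,v)$ be the posterior just before observation $t$. The observation changes $m$ by $s_t\zeta$, where $\zeta$ is standard normal and $s_t^2=v^2/(1+v)$. Let $J_t\ge0$ be the resulting conditional expected increase of $G(m)$.

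Between observations, $e^{-x}G(m)$ has derivative at least $-e^{-x}G(m)$ in $x$. By Jensen's inequality, $G(m)$ is at most the posterior mean of $G(\delta_x)$. Telescoping therefore gives
$$\sum_t\mathbb E\,e^{-x_t}J_t\le U.\tag{7}$$

Rounds at $x_{\max}$ cost $O(1)$ in total. In any other round $m\le\rho(v)$, so the posterior mean of $w$ is at most
$$\frac\theta2\big(\rho(v)^2+v\big)=\frac\theta2(2\Lambda+1)\Big(\frac{s_t^2}v+s_t^2\Big).\tag{8}$$
Let $\bar\rho=\rho(v)+L^{1/8}\sqrt v=(1+o(1))\rho(v)$. If $\bar\rho<\delta_*$, then (8) is at most $\theta L/T$. Otherwise $g(\bar\rho)\ge(1-o(1))\Lambda/(2v)$. Since $s_t\le\sqrt v$ and $g$ is non-increasing, Taylor's theorem gives
$$J_t\ge\tfrac12s_t^2\,g(\bar\rho)\,\mathbb E[\zeta^2;|\zeta|\le L^{1/8}]\ge(1-o(1))\frac{\Lambda s_t^2}{4v}.$$
So (8) is at most $(4\theta+o(1))J_t+CLs_t^2$.

Observation $t$ lowers the variance by $s_t^2$, so $\sum_{i\le t}s_i^2\le\sigma^2x_t$. Hence $\sum_te^{-x_t}s_t^2\le\sigma^2$. Now sum over $t$ and apply (7). ∎

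**Proof of Theorem 1.** The learning regret is at most the sum in Lemma 2 plus $T\,\mathbb EA_X$. Apply Lemma 1 and note that $e^{-\theta\delta_0}=e^{\theta D(0)-1}$. ∎

### B.2 Finite-Dimensional Model

We write $\lesssim$ for inequality up to a fixed power of $L$. Let $\Gamma_u$ be the linear part of $\varphi_u$, with entries $u^{j-i}/(j-i)!$ for $j\ge i$. Then
$$\lambda Q(s)\subseteq Q(\lambda^2s)\quad(\lambda\ge1),\qquad\Gamma_uQ(s)\subseteq3Q(s)\quad(|u|\le s).\tag{9}$$
Given $Z_0$, the covariance of $Z_t$ is $\Delta_t\Sigma\Delta_t$, where $\Delta_t=\mathrm{diag}(t^{d-j+1/2})$ and $\Sigma$ is a fixed positive definite matrix.

**Lemma 3** (Small Option Value). Let $z\in S$ with $|z|\lesssim1$, and let $h\le s\lesssim1$. If $|u|\le s$ and $\mathbf e\in Q(s)$, then $w(\varphi_uz+\mathbf e)\lesssim s$.

*Proof.* For any state $z'$ and $t\le1$,
$$0\le V(z')-\mathbb E_{z'}e^{-t}V(Z_t)\le\mathbb E_{z'}\int_0^t|R'(x)|\,dx .$$
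The left inequality is the supermartingale property. The right one follows by replacing a stopping time $\xi$ with $\max(\xi,t)$. Hence
$$|w(z')-\mathbb E_{z'}w(Z_t)|\le C(1+|z'|)\,t.\tag{10}$$

Take $z'=\varphi_uz+\mathbf e$ and $t=L^2s$. If $t>1/2$, the claim follows from the linear growth of $w$. Otherwise compare the law of $Z_t$ started at $z'$ with the law of $Z_{t+u}$ started at $z$. After subtracting $\varphi_{t+u}z$ and multiplying by $\Delta_t^{-1}$, they become $N(O(1/L),\Sigma)$ and $N(0,\Sigma+O(1/L^2))$.

Their density ratio is bounded on the ball of radius $L$, and the complement of that ball has negligible probability. So $\mathbb E_{z'}w(Z_t)\le C\,\mathbb E_zw(Z_{t+u})$ up to a negligible term. Apply (10) to both sides and use $w(z)=0$. ∎

For a dyadic interval $I=[a,a+s]\subseteq[0,x_{\max}]$, let $E_I$ be the event that $\tau\ge a$ and $Z_y$ is $L^5s$-close for some $y\in I$.

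**Lemma 4** (Few Near Misses). For each dyadic $s\in[s_0,1]$, we have $\sum_{|I|=s}\mathbb P(E_I)\lesssim1$.

*Proof.* Let $K=\{\mathbf e:e_0\ge0,\ e_j\le0\text{ for }j\ge1\}$. Adding $\mathbf e\in K$ to the initial state changes $R(x)-R(0)$ by
$$(e^{-x}-1)e_0+e^{-x}\sum_{j\ge1}e_j\frac{x^j}{j!}\le0 .$$
So $S+K\subseteq S$. Let $\chi$ be the corner of $Q(L^5s)$ that lies in $K$. It follows that every $L^5s$-close state $z$ has $z+\chi\in S$.

Put $t=L^7s$. At most $L^7+1$ intervals have $a\le t$, so consider $a>t$. Choose a deterministic function $\psi$, supported in $[a-t,a]$, such that adding $\int\psi$ to $B$ adds $2\chi$ to $Z_a$. The least possible norm is
$$\|\psi\|_2=2|\Sigma^{-1/2}\Delta_t^{-1}\chi|=O(1/L).$$
For $y\in I$ this shift adds $2\Gamma_{y-a}\chi$ to $Z_y$. That vector lies in $\chi+K$. Indeed, its coordinates $j\ge1$ are at most $2\chi_j$, and its coordinate $0$ is at least $2(2-e^{1/L^5})\chi_0\ge\chi_0$.

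The shift does not change the path up to depth $a-t$. So it maps $E_I$ into the event $\{a-t<\tau\le a+s\}$. By the Cameron–Martin formula,
$$\mathbb P(E_I)\le\mathbb E\big[e^{\int\psi\,dB};\ a-t<\tau\le a+s\big]\le e\,\mathbb P(a-t<\tau\le a+s)+\text{negligible}.$$
Each value of $\tau$ lies in at most $L^7+2$ of these windows, and there are at most $T$ intervals. Summing proves the lemma. ∎

**Proof of Theorem 3.** The recursion has at most $L$ levels, and each probe advances the depth by $dh$. So the probe for $[a,a+s]$ takes place in $[a,a+s_0]$. In particular, DP is a markdown policy.

By Gaussian tail bounds and the Brownian modulus of continuity, the following hold outside an event of negligible probability:

- $Z_y-\varphi_{y-x}Z_x\in LQ(s)$ whenever $x,y\le x_{\max}$, $|x-y|\le s$ and $h\le s\le1$.
- $|Z_x|\le L^{d+2}$ for all $x\le x_{\max}$.
- Every average of $n$ consecutive noise variables is at most $L/\sqrt n$ in absolute value.

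We bound the right side of (1). The exceptional event contributes negligibly by Cauchy–Schwarz, so assume these three properties.

In a probe for an interval $I$ of length $s$, the mean observation at $x+ih$ is within $CLh^d\sqrt s$ of $(\varphi_{ih}Z_x)_0$. Inverting the Vandermonde system gives
$$|\hat z_j-Z_x^j|\le CLh^{d-j}\sqrt s\le CLs^{d-j+1/2}.$$
By (9), $\varphi_{y-x}\hat z-Z_y\in Q(L^4s)$ for all $y\in I$. This has two consequences.

First, the path avoids $S$ on every clear interval. So $\tau\ge a$ whenever $[a,a+s]$ is examined.

Second, if $I$ is flagged, then $E_I$ occurs. In that case there are $y\in I$ and $z\in S$ with $Z_{x'}\in\varphi_{x'-y}z+Q(L^6s)$ for all $x'\in I$. Lemma 3 gives $w(Z_{x'})\lesssim s$ throughout $I$.

Now take a round in the probe for $I$. If $x_t<\tau$, its term in (1) is $\lesssim s$, because either $s=1$ or the parent of $I$ was flagged. If $x_t\ge\tau$, then $x_t-\tau\le s_0$ and $|R'|\lesssim1$, so its term is $\lesssim s_0$. Each probe therefore costs $\lesssim h^{-2d}$.

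The number of probes is at most $x_{\max}$ plus twice the number of flagged intervals. By Lemma 4, its expectation on our event is $\lesssim1$.

After halting at a flagged interval of length $s_0$, each round costs $\lesssim s_0$ by the same argument. After reaching $x_{\max}$, each round costs at most $1/T$. In total,
$$\mathrm{LReg}(\mathrm{DP})\lesssim h^{-2d}+Ts_0\lesssim T^{2d/(2d+1)}.\qquad∎$$

## C Proofs of Lower Bounds

### C.1 Zero-Dimensional Model

Fix $\varepsilon\in(0,1/4)$. Constants in this subsection may depend on $\varepsilon$. Let $\delta_\circ=T^{\varepsilon-1/2}$, and define
$$f(\delta)=\frac{\log^2(T\delta^2)}{\delta^2}\mathbf 1\{\delta_\circ\le\delta\le1\},\qquad\Psi(\delta,q)=(1-\varepsilon)\frac{2w(\delta)}\theta q^2-q+\frac T2\mathbf 1\{\delta\le0\}.$$
We will see that $\gamma\Psi$ acts as the cost per unit depth of marking down with posterior precision $q$. The next lemma shows that no choice of precision makes this cost small.

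**Lemma 5** (Cost of Moving). Let $T$ be large, $0<q\le2T^{1-\varepsilon}$ and $m\in\mathbb R$. If $\delta\sim N(m,1/q)$, then
$$\mathbb E\Psi(\delta,q)\ge4(1-3\varepsilon)\,\mathbb Ef(\delta)-CL^2 .$$

*Proof.* Let $r=m\sqrt q$, $u=\delta\sqrt q\sim N(r,1)$ and $P=\mathbb P(u\le0)$. If $r\ge1+\sqrt{2L}$, then $\mathbb P(u<1)\le1/T$. Otherwise $\mathbb P(u<1)\le e^{C\sqrt L}P$. Since $f\le L^2T^{1-2\varepsilon}$, in both cases
$$4\,\mathbb E[f;u<1]\le TP/4+1 .$$
So half of the last term of $\Psi$ pays for the region $u<1$.

On $u\ge1$ we have $f\le L^2q/u^2\le L^2q$. If $TP\ge L^3q$, the remaining $TP/4$ exceeds $q+4L^2q$, and we are done.

Suppose instead that $P<L^3q/T$. Since $\log(T/q)\ge\varepsilon L-1$, Gaussian tail estimates give $r\to\infty$ and $\log(T/q)\le(1+o(1))r^2/2$, uniformly. Choose $m_0>0$ with $2w(\delta)/\theta\ge(1-\varepsilon)\delta^2$ on $[0,2m_0]$.

*Case 1: $m>m_0$.* Here $\mathbb E[f;u\ge1]\le2L^2q/r^2=2L^2/m^2\le CL^2$. The first two terms of $\Psi$ have mean at least $cq^2-q\ge-C$.

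*Case 2: $m\le m_0$.* The first two terms of $\Psi$ have mean at least
$$(1-\varepsilon)^2q\,\mathbb E[u^2;0\le u\le2r]-q\ge(1-2\varepsilon-o(1))\,qr^2 .$$
On the other hand,
$$\mathbb E[f;u\ge1]\le q\,\mathbb E\left[\frac{(\log(T/q)+2\log u)^2}{u^2};\,u\ge1\right]\le(1+o(1))\frac{qr^2}4 .$$
The claim follows in both cases. ∎

**Proof of Theorem 2.** It suffices to consider policies with $\mathrm{LReg}(\pi)=O(L^3)$. Choose a round $t_0\le T^{1-\varepsilon}$ such that $X=x_{t_0}$ satisfies
$$\mathbb E\ell(X)=O(L^3T^{\varepsilon-1})=o(\delta_\circ^2).\tag{11}$$

*Step 1: from samples to precision.* Let $N(x)$ count the rounds $t\le t_0$ with $x_t\le x$. For $x>0$, let $q_x$ be the posterior precision of $\delta_x$ given those rounds. This process is adapted, and the Kalman equations give
$$dq=dN-\sigma^2q^2\,dx,\qquad q_x\le t_0+\frac1{\sigma^2x}.$$
To remove the singularity at zero, let $\beta(x)=\min(1,x/\varepsilon)^2$ and $W_x=\beta(x)e^{-x}w(\delta_x)$. By Section 2.3, the drift of $W$ is at most $e^{-x}(\gamma\beta+\beta'w)$.

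We apply the product rule to $Wq$. This process tends to $0$ as $x\downarrow0$. Its martingale part is $L^2$-bounded, because $\beta q$ and $w'$ are bounded. Since $W_Xq_X\ge0$,
$$\sum_{t\le t_0}\mathbb E\ell(x_t)\ge\mathbb E\int_{(0,X]}W\,dN\ge\mathbb E\int_0^Xe^{-x}\big(\sigma^2\beta wq^2-\gamma\beta q-\beta'wq\big)dx .$$
Since $\beta'^2/\beta$ is bounded, we have $\beta'q\le\varepsilon\sigma^2\beta q^2+C$.

There are at least $T/2$ later rounds. By (2), each loses at least $A_X\ge\gamma\int_0^Xe^{-x}\mathbf 1\{\delta_x\le0\}dx$. Adding these losses and using $\sigma^2=2\gamma/\theta$,
$$\mathrm{LReg}(\pi)\ge\gamma\,\mathbb E\int_0^Xe^{-x}\beta(x)\Psi(\delta_x,q_x)\,dx-C .$$

*Step 2: eliminating the precision.* Condition on the history at the moment the policy moves beyond $x$. On $\{X>x\}$, the law of $\delta_x$ is then normal with precision $q_x$. Lemma 5 applies when $x\ge T^{-1/2}$. For smaller $x$, both $\beta q$ and $\beta f$ are bounded. Therefore
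$$\mathrm{LReg}(\pi)\ge4\gamma(1-3\varepsilon)\,\mathbb E\int_0^Xe^{-x}\beta(x)f(\delta_x)\,dx-CL^2.\tag{12}$$

*Step 3: the occupation integral.* Let $\tau_\circ$ be the first depth at which $\delta_x=\delta_\circ$. For a starting value $\delta>\delta_\circ$, put
$$\Phi(\delta)=\mathbb E_\delta\int_0^{\tau_\circ}e^{-x}f(\delta_x)\,dx .$$
Let $\theta'=2/(\sigma^2\theta)$. The discounted Green function of the killed process, from $\delta_\circ+a$ to $\delta_\circ+u$, is
$$\frac2{\sigma^2(\theta+\theta')}\times\begin{cases}e^{-\theta a}(e^{\theta u}-e^{-\theta'u}),&u\le a,\\ e^{-\theta'u}(e^{\theta'a}-e^{-\theta a}),&u\ge a.\end{cases}$$
For $u\le1$ it is at most $Cu$. For $u\le\min(a,1)$ it equals $2\sigma^{-2}e^{-\theta a}u(1+O(u))$. Moreover,
$$\int(\delta-\delta_\circ)f(\delta)\,d\delta=\frac{1-8\varepsilon^3}6L^3+O(L^2).$$
It follows that $\sup\Phi=O(L^3)$, and that for each fixed $\delta>0$,
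$$\frac{\Phi(\delta)}{L^3}\to\frac{1-8\varepsilon^3}{3\sigma^2}e^{-\theta\delta}.$$

By the strong Markov property, the expectation in (12) is at least
$$\mathbb E[e^{-\varepsilon}\Phi(\delta_\varepsilon);\tau_\circ>\varepsilon]-\sup\Phi\cdot\mathbb E[e^{-X};X<\tau_\circ].$$
By (11), $\mathbb E[e^{-X};X<\tau_\circ]\le\mathbb E\ell(X)/w(\delta_\circ)\to0$. Fatou's lemma now gives
$$\liminf_{T\to\infty}\frac{\mathrm{LReg}(\pi)}{L^3}\ge\frac{4\gamma}{3\sigma^2}(1-3\varepsilon)(1-8\varepsilon^3)\,\mathbb E[e^{-\varepsilon-\theta\delta_\varepsilon};\tau>\varepsilon].$$
As $\varepsilon\downarrow0$, the right side tends to $\frac23\theta e^{-\theta\delta_0}$. ∎

### C.2 Finite-Dimensional Model

The proof has three parts. A nearly optimal rule must sometimes stop where revenue has nonzero slope. A rule whose decisions are known a depth $s$ in advance therefore loses order $s$. Finally, $T$ noisy observations cannot tell the demand curve from a version of it that is known $s$ in advance.

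Until the last paragraph, fix $Z_0=z$ with $R'(0)>0$.

**Lemma 6** (Stopping on a Slope). There is $c>0$ such that $\mathbb E\ell(\xi)+\mathbb E|R'(\xi)|\ge c$ for every finite stopping time $\xi$.

*Proof.* Call a state *flat* if it makes $R',\dots,R^{(d)}$ vanish. We first show that $w>0$ at flat states. Starting from one, $\mathbb ER(u)-R(0)=O(u^{d+1})$. The Gaussian variable $H=\mathbb E[R(2u)-R(u)\mid\mathcal F_u]$ has mean $O(u^{d+1})$, and
$$H-\mathbb EH=\frac\sigma{d!}\int_0^u\big[e^{-2u}(2u-y)^d-e^{-u}(u-y)^d\big]dB_y .$$
Since $d\ge1$, its standard deviation is of order $u^{d+1/2}$. Stop at $2u$ if $H>0$ and at $u$ otherwise. This gains $\mathbb EH_+-O(u^{d+1})$ over stopping at once, which is positive for small $u$.

Next, $R-|R'|\le R+R'=e^{-x}D'$. The future of $D'$ does not depend on the current value of $D$. So there is $C_0$ such that, whenever $|Z_2^j|\le1$ for all $j\ge1$,
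$$\mathbb E\Big[\sup_{x\ge2}\big(R(x)-|R'(x)|\big)\,\Big|\,\mathcal F_2\Big]\le C_0 .$$

Choose a smooth revenue curve on $[0,2]$ with these properties:

- Its state is $z$ at depth $0$, flat at depth $1$, and $(e^2(C_0+2),0,\dots,0)$ at depth $2$.
- Its derivative is positive on $[0,1)$ and negative on $(1,2]$.

Such a curve exists if its value at $1$ is taken large enough. Along it, $e^{-x}w+|R'|$ is positive. By continuity, this quantity is at least some $c_1>0$ in a tube of radius at most $1$ around its state path.

By the support theorem for Brownian motion, the event $E\in\mathcal F_2$ that $Z$ stays in this tube has positive probability. On $E\cap\{\xi\le2\}$ we have $\ell(\xi)+|R'(\xi)|\ge c_1$. On $E\cap\{\xi>2\}$,
$$\mathbb E[\ell(\xi)+|R'(\xi)|\mid\mathcal F_2]\ge M_2-C_0\ge R(2)-C_0\ge1 .$$
Take $c=\mathbb P(E)\min(c_1,1)$. ∎

Call $\xi$ *$s$-delayed* if $\{\xi\le x\}\in\mathcal F_{(x-s)_+}$ for all $x$.

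**Lemma 7** (Cost of Delay). For all small $s$, every finite $s$-delayed $\xi$ has $\mathbb E\ell(\xi)\ge cs/2$.

*Proof.* The depth $\eta=(\xi-s)_+$ is a stopping time. Define a stopping time $\xi'$ by $\xi'=\xi+s$ if $R'(\eta)\ge0$, and $\xi'=\eta$ otherwise. In the second case $\eta>0$, because $R'(0)>0$, and so $\xi'=\xi-s$.

Let $\omega_s=\sup_{|x-y|\le2s}|R'(x)-R'(y)|$. In both cases,
$$R(\xi')-R(\xi)\ge s\big(|R'(\xi)|-2\omega_s\big).$$
Since $R'$ is continuous, vanishes at infinity and has integrable supremum, $\mathbb E\omega_s\to0$ as $s\downarrow0$. Using $\mathbb ER(\xi')\le V(z)$ and Lemma 6,
$$\mathbb E\ell(\xi)\ge s\big(c-\mathbb E\ell(\xi)-2\,\mathbb E\omega_s\big).$$
Rearranging proves the lemma. ∎

**Proof of Theorem 4.** Let $s=(L^4T)^{-1/(2d+1)}$ and $\tilde D(x)=\mathbb E[D(x)\mid\mathcal F_{(x-s)_+}]$. Simulate $\pi$ on the observations $\tilde D(\tilde x_t)+\nu_t$, where $\tilde x_t$ are the depths it then chooses. By monotonicity, the event $\{\tilde x_t\le x\}$ depends on $\tilde D$ only through its values on $[0,x]$. So each $\tilde x_t$ is $s$-delayed, and Lemma 7 gives
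$$\mathbb E\ell(\tilde x_t)\ge cs/2 .$$

Let $r_t=\tilde D(\tilde x_t)-D(\tilde x_t)$. By the strong Markov property at $(\tilde x_t-s)_+$, this variable is conditionally a centered Gaussian with variance at most $\sigma^2s^{2d+1}$. So, outside an event of negligible probability,
$$\max_t|r_t|\le Ls^{d+1/2}=\frac1{L\sqrt T}.$$

Consider the joint law of the path $Z$, the seed and the observations. The log-likelihood ratio of the simulated law against the real one, evaluated on the simulated run, is
$$\sum_t\big(r_t\nu_t+r_t^2/2\big).$$
Given $Z$ and the seed, $r_t$ is determined by $\nu_1,\dots,\nu_{t-1}$. After truncating each $r_t$ at $1/(L\sqrt T)$, the sum $\sum_tr_t\nu_t$ is subgaussian with variance proxy $1/L^2$. So the log-likelihood ratio exceeds $2$ only with negligible probability.

The loss $\ell$ is nonnegative, depends only on the path and the depth, and has a square-integrable supremum. Changing measure gives
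$$\mathbb E\ell(\tilde x_t)\le e^2\,\mathbb E\ell(x_t)+\text{negligible}.$$
Summing over $t$ yields $\mathrm{LReg}(\pi)\ge c'Ts$ for all large $T$, uniformly in $\pi$.

Finally, let $Z_0$ be random and take any sequence of policies. Given $Z_0$, the learning regret is nonnegative. On $\{R'(0)>0\}$, its ratio to $Ts$ has a positive lower limit by the above. Fatou's lemma gives $\liminf\mathrm{LReg}(\pi)/(Ts)>0$. Applying this to a sequence of nearly optimal policies completes the proof. ∎
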